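\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Pus}{\mathbf{P}_{\rm us}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Sharp Exponents for the Effect of User Clustering on the Light-Traffic Stability of Poisson Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhong, Li, Ge, Quek and Mao compared the unstable probabilities of uniform and clustered users in a Poisson cellular downlink, using an approximation that decouples the queues. We study the same network with its queues left coupled, and ask how far the spatial distribution of users can change the unstable probability $\Pus$ as the mean arrival rate $\xi$ tends to zero. We assume Rayleigh fading, no noise, nearest-station association, non-idling schedulers, light-tailed arrival rates, and users independent of the base stations. Let $k=\ln(1/\xi)/\ln(1+\theta)$, where $\theta$ is the decoding threshold. For Poisson cluster users with disc-shaped clusters of light-tailed size, we prove that
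$\ln\Pus=-2k\ln k-(\gamma_n+o(1))\,k\ln\ln k$.
The coefficient depends only on the largest possible cluster size $n$. It is $2$ for Poisson users, $7/4$ for $n=2$, $1+2/n$ for $n\ge3$, and $1$ for unbounded clusters, which include those of Wang et al. No stationary user process has a coefficient above $2$, and none with light-tailed counts has a coefficient below $1$. Thus Poisson users are optimal to second order, and allowing even two users per cluster multiplies $\Pus$ by more than any power of $1/\xi$.
\end{abstract}

\section{Introduction}
\subsection{Motivations}
In a randomly deployed cellular network, some queues grow without bound however light the traffic is. The proportion of such queues is called the unstable probability. Since real users gather in hot spots, one wants to know how this proportion depends on their spatial distribution.

Wang et al.\ \cite{wang} studied this question for users forming a Poisson point process (PPP) or a Poisson cluster process (PCP). They assigned one common busy probability to all base stations (BSs) and solved a fixed-point equation for it. They found that clustering increases the variance of the load, and numerically that it raises the unstable probability at low user density but lowers it at high density. Three questions follow. Can some other user process do much better than both? How much can clustering cost? Is the variance the statistic that decides? We answer these questions in the light-traffic limit, without decoupling the queues.

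\subsection{Related Works}
The closest work is \cite{wang}, whose model we adopt. In \cite{saha}, the authors computed the mean and variance of the cell load for clustered users. In \cite{zhong}, the authors bounded the proportion of unstable queues in a Poisson network by means of a dominant system, in which empty transmitters send dummy packets, and of systems with reduced interference; see also the survey \cite{survey}. In \cite{yang}, this method was applied to the cellular downlink, together with a refined mean-field approximation. Infinite systems of coupled queues on a grid were treated rigorously in \cite{grid}. To our knowledge, the published bounds for the Poisson downlink do not determine even the leading term of $\ln\Pus$ in light traffic. Section~\ref{sec:comp} shows that neither the dominant system nor the formula of \cite{wang} has the right order.

Several ideas in our proofs come from elsewhere. Establishing stability along a suitable ordering of the queues is classical \cite{rao,borst}. Hilhorst \cite{hilhorst} explained why a Poisson--Voronoi cell has $j$ sides with probability $j^{-2j}e^{O(j)}$: its neighbors line up around a hole of radius of order $\sqrt j$. Our ``ring'' configuration adapts this picture. The use of inversion to pass from empty discs to convex hulls is also known; see, e.g., \cite{calka}. We count convex configurations with Valtr's formula \cite{valtr}.

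\subsection{Contributions}
An interferer that is as close as the serving BS divides the success probability by $1+\theta$. Hence about
\begin{equation}
k=\frac{\ln(1/\xi)}{\ln(1+\theta)}
\end{equation}
such interferers push it below the arrival rate $\xi$. We show that $\Pus$ is governed by groups of about $k$ BSs that keep one another busy forever. The main contributions are as follows; they hold as $\xi\to0$ in the model of Section~\ref{sec:model}.
\begin{itemize}
\item For \emph{every} stationary user process independent of the BSs,
$\ln\Pus\ge-2k\ln k-2k\ln\ln k-O(k)$ (Theorem~\ref{thm:lower}).
\item If moreover the user counts are light-tailed, then
$\ln\Pus\le-2k\ln k-(1-o(1))k\ln\ln k$ (Theorem~\ref{thm:upper}).
\item For cluster processes with maximum cluster size $n$, the coefficient of $-k\ln\ln k$ is exactly
\begin{equation}\label{eq:gamma}
\gamma_n=\min\Big\{\frac32+\frac1{2n},\ 1+\frac2n\Big\}
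\end{equation}
(Theorem~\ref{thm:main}). The PPP and the PCP of \cite{wang} therefore attain the two extremes, $\gamma_1=2$ and $\gamma_\infty=1$. The variance of the load does not determine the coefficient.
\end{itemize}
The key step is a trade-off between the area available to the users of such a group and the area available to its BSs (Lemma~\ref{lem:template}). Three explicit configurations show that the trade-off is tight.

Section~\ref{sec:model} gives the model. Section~\ref{sec:stat} estimates the probabilities of certain patterns of users and BSs, and Section~\ref{sec:perf} relates these patterns to the queues. Section~\ref{sec:comp} compares traffic models, and Section~\ref{sec:concl} concludes. Table~\ref{tab:not} collects the notation.

\begin{table}[ht]
\centering
\caption{Main Notation}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
$\Phi_b,\ \Phi_u$ & BSs and users, with intensities $\lambda_b,\lambda_u$\\ \hline
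$y(x),\ r_x$ & Serving BS and link length of user $x$\\ \hline
$\alpha,\ \theta,\ \xi$ & Path loss exponent, SIR threshold, arrival rate parameter\\ \hline
$M,\ n,\ r_c$ & Cluster size, its maximum, cluster radius\\ \hline
$I(x,K)$ & Effective number of interferers of $x$ in $K$\\ \hline
$\ell,\ \eta,\ \varepsilon$ & $\ln k$, \ $1/\ell$, \ $(\ln\ell)^3/\ell$\\ \hline
$B(x,r),\ \Lambda$ & Disc with center $x$ and radius $r$; the window $B(0,k^4)$\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
\subsection{Network Structure}
The BSs form a PPP $\Phi_b$ of intensity $\lambda_b$ in the plane and use equal powers. A \emph{user process} is a simple stationary point process $\Phi_u$ of intensity $\lambda_u\in(0,\infty)$, independent of $\Phi_b$. It is \emph{light-tailed} if the number of users in $[0,1]^2$ has a finite exponential moment. User $x$ is served by its nearest BS $y(x)$, at distance $r_x$.

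In a \emph{cluster process}, parents form a PPP of intensity $\lambda_p$. Each parent independently places a random number $M$ of users, independently and uniformly, in the disc of radius $r_c$ around it. We assume that $M$ has a finite exponential moment, so the process is light-tailed. Let
\[
n=\sup\{\nu:\PP\{M=\nu\}>0\}\in\{1,2,\dots,\infty\}.
\]
For $n=1$ the users form a PPP. The PCP of \cite{wang} has Poisson $M$, and thus $n=\infty$.

\subsection{Packet Arrival}
Users carry i.i.d.\ marks $W_x\ge0$ with mean one and a finite exponential moment. Packets for $x$ arrive as an independent Bernoulli process of rate $\xi_x=\min\{1,\xi W_x\}$. This covers equal rates and the uniform and exponential rates of \cite{wang}. A user is \emph{heavy} if $W_x\ge1$, which has positive probability. Each user has an infinite buffer at its BS, holding $Q_x(t)$ packets at the start of slot $t$, with $Q_x(0)=0$. A packet can be sent from the slot after its arrival, and stays until it is delivered.

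\subsection{Channel and Scheduling}
A BS with a non-empty queue is \emph{busy} and transmits one packet. It may choose the queue by any rule that does not use present or future fading and arrivals. Examples are first-in-first-out and the random scheduling of active users in \cite{wang}. The path loss exponent is $\alpha>2$, the power gains are i.i.d.\ exponential over links and slots, and there is no noise. A packet is delivered if its signal-to-interference ratio (SIR) exceeds $\theta>0$.

If $K$ is the set of busy BSs, a transmission to $x$ therefore succeeds with probability $(1+\theta)^{-I(x,K)}$, where
\begin{equation}
I(x,K)=\sum_{y\in K\setminus\{y(x)\}}f\Big(\frac{|x-y|}{r_x}\Big),\qquad
f(t)=\frac{\ln(1+\theta t^{-\alpha})}{\ln(1+\theta)} .
\end{equation}
This should be compared with $\xi=(1+\theta)^{-k}$. The function $f$ is decreasing, and
\begin{equation}\label{eq:f}
f(1)=1,\qquad f(t)\le Ct^{-\alpha},\qquad cu\le1-f(1+u)\le Cu\quad(0\le u\le1).
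\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, but not on $\xi$ or on the scheduler. All parameters except $\xi$ are fixed, and $k$ is assumed large.

\begin{definition}
User $x$ is \emph{stable} if, given all locations and marks, the sequence $Q_x(t)$ is tight. The unstable probability is
\[
\Pus=\lambda_u^{-1}\,\E\,\#\{\text{unstable users in }[0,1]^2\}.
\]
\end{definition}
We take the scheduling rule to be translation invariant, so that $\Pus$ is the probability that the typical user is unstable.

\section{Spatial Statistics}\label{sec:stat}
Put $\ell=\ln k$, $\eta=1/\ell$, $\varepsilon=(\ln\ell)^3/\ell$ and $\Lambda=B(0,k^4)$. Lemmas~\ref{lem:fan} and~\ref{lem:match} will give the lower bounds on $\Pus$, and the other three lemmas of this section will give the upper bounds.

\subsection{Statistics of Users}
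Let $m$ be the least integer such that $(m-1)f(1+220\eta)>k$. By \eqref{eq:f}, $m=k+O(k/\ell)$. We use three shapes, each given by a triple $(a,b,\omega)$:
\[
\text{knot: }(1,\eta,1),\qquad \text{beam: }(1,3,\sqrt\eta),\qquad \text{ring: }(\eta,3,1).
\]
Users will lie at distance about $aR$ from a center, and BSs at distance about $bR$, within an angle $\omega$ of a fixed direction. In all three cases $\eta\le ab\omega^2\le3\eta$.

Given constants $L\ge1$ and $0<c_0\le1$, put $R=L\sqrt m$ and $\delta=c_0\omega/m$. A \emph{fan} with center $z$ is a set of $m$ heavy users $x_i=z+\rho_iR(\cos\varphi_i,\sin\varphi_i)$ such that
\[
a\le\rho_i\le2a,\qquad|\varphi_i|\le\omega,\qquad|\varphi_i-\varphi_j|\ge\delta\quad(i\ne j).
\]
Let $p_{\rm fan}$ be the probability that $B(0,2R)$ contains the users of a fan.

\begin{lemma}\label{lem:fan}
In each of the following cases, $L$ and $c_0$ can be chosen so that the bound holds.

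(i) For any user process and the knot, $p_{\rm fan}\ge c$.

(ii) For a cluster process with $\PP\{M=\nu\}>0$, where $\nu\ge1$ is fixed, and for the beam or the ring, $p_{\rm fan}\ge e^{-Ck}(a^2\omega)^{m/\nu}$.
\end{lemma}
\begin{IEEEproof}
(i) Let $p>0$ be the probability that a unit square contains a heavy user. There are at least $cR^2$ unit squares inside $B(0,R/10)$ with lower left corner in $2\Z^2$. The fraction of them that contain a heavy user has mean $p$, so it is at least $p/2$ with probability at least $p/2$. If $L$ is large, this event provides $2m$ heavy users in $B(0,R/10)$ at mutual distances at least $1$.

Choose $z$ uniformly in the disc of radius $R/10$ around $(-3R/2,0)$. All $2m$ users then have $1\le\rho\le2$ and $|\varphi|\le1$. Call a pair $x,x'$ bad if their angles differ by less than $\delta$. In that case $z$ is within $4R^2\delta/|x-x'|$ of the line through $x$ and $x'$, which has probability at most $CR\delta/|x-x'|$. By the separation, $\sum_{x'\ne x}|x-x'|^{-1}\le CR$ for each $x$. The expected number of bad pairs is thus at most $CmR^2\delta=CmL^2c_0$, which is at most $m$ for small $c_0$. Fix a $z$ with at most $m$ bad pairs and delete one user of each. At least $m$ users remain.

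(ii) Take $L=1$ and $z=0$. Call a parent full if it has exactly $\nu$ users, all heavy. Full parents form a PPP of positive intensity. Cut the region $5a/4\le\rho\le7a/4$, $|\varphi|\le\omega/2$ along rays into $q=\lceil m/\nu\rceil$ congruent pieces, each of area $3a^2\omega m/(4q)$. With probability at least $e^{-Ck}(a^2\omega)^{m/\nu}$, every piece contains exactly one full parent. Condition on these parents.

Put $\Delta=2r_c/(aR)$. For large $k$ we have $\omega/m\le\Delta\le\omega/2$ and $r_c\le aR/4$. The angle of each user lies within $\Delta$ of that of its parent and has density at most $C/\Delta$. In particular all $q\nu$ users satisfy $a\le\rho\le2a$ and $|\varphi|\le\omega$. Two users can form a bad pair only if the angles of their parents differ by at most $3\Delta$, so each user has at most $C\Delta m/\omega$ possible partners. Reveal the users one at a time. Each forms a bad pair with an earlier one with conditional probability at most $(C\Delta m/\omega)(2\delta)(C/\Delta)$, which is at most $1/2$ for small $c_0$. Hence there is no bad pair with probability at least $2^{-q\nu}$.
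\end{IEEEproof}

The next lemma limits how easily bounded clusters can crowd users into small regions.

\begin{lemma}\label{lem:crowd}
Let $\kappa=1/n$ for a cluster process with $n<\infty$, and let $\kappa=0$ for any other user process. Let $X_1,\dots,X_J$ be rectangles with sides at least $1$. The probability that there are disjoint sets of users $V_i\subset X_i$ with $|V_i|=j_i$ is at most
\[
e^{Ck}\prod_{i=1}^J\big(J|X_i|/k\big)^{\kappa j_i}.
\]
\end{lemma}
\begin{IEEEproof}
The case $\kappa=0$ is trivial. Otherwise let $X_i^+$ be the $r_c$-neighborhood of $X_i$, so that $|X_i^+|\le C|X_i|$. Put $t_i=\max\{0,\ln(k/(J|X_i|))\}$ and $g=\max_it_i\mathbf 1_{X_i^+}$. Let $G$ be the sum of $g$ over all parents. The parent of a user in $X_i$ has $g\ge t_i$, and no parent has more than $n$ users. So the event implies $nG\ge\sum_ij_it_i$. On the other hand,
\[
\ln\E e^{G}=\lambda_p\int(e^g-1)\le\lambda_p\sum_i|X_i^+|\frac{k}{J|X_i|}\le Ck .
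\]
Markov's inequality completes the proof.
\end{IEEEproof}

\subsection{Statistics of BSs}
A \emph{jam} is a finite non-empty set of heavy users with distinct serving BSs, such that $I(x,K)>k$ for each of its users $x$, where $K$ is the set of these BSs.

\begin{lemma}\label{lem:match}
Given the users and their marks, any fan is a jam with probability at least $e^{-Ck}(\eta b\omega/m^2)^m$.
\end{lemma}
\begin{IEEEproof}
Put $h=ab\delta^2/100$ and consider the disjoint boxes
\[
E_i=\{z+\sigma R(\cos\psi,\sin\psi):\ b\le\sigma\le b+h,\ |\psi-\varphi_i|\le\delta/8\}.
\]
Each has area at least $bR^2h\delta/4\ge c\eta b\omega/m^2$. Since $R^2\le Ck$, the stated bound holds for the event that each $E_i$ contains exactly one BS $y_i$ and $B(z,7R)$ contains no other BS. On this event,
\begin{equation}\label{eq:cos}
R^{-2}|x_i-y_j|^2=(\rho_i-\sigma_j)^2+4\rho_i\sigma_j\sin^2\frac{\varphi_i-\psi_j}2 .
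\end{equation}
For all three shapes $1/2\le|\rho_i-\sigma_j|\le3$. So the first term of \eqref{eq:cos} varies with $j$ by at most $6h=0.06\,ab\delta^2$. For $j=i$, the second term is at most $4ab(\delta/8)^2=ab\delta^2/16$. For $j\ne i$, the angle $|\varphi_i-\psi_j|$ lies in $[7\delta/8,3\omega]$, so the second term lies between $0.3\,ab\delta^2$ and $36ab\omega^2\le108\eta$.

Thus $y_i$ is the nearest of the $y_j$ to $x_i$, at a distance between $R/2$ and $4R$. All other BSs are at distance at least $5R$, so $y(x_i)=y_i$. Moreover $|x_i-y_j|^2\le r_{x_i}^2+110\eta R^2$, whence $|x_i-y_j|\le(1+220\eta)r_{x_i}$. The choice of $m$ gives $I(x_i,\{y_1,\dots,y_m\})>k$.
\end{IEEEproof}

We turn to upper bounds. For a family $\mathcal F$ of finite planar sets, let $\mu_j(\mathcal F)$ be the expected number of $j$-point subsets of $\Phi_b$ that belong to $\mathcal F$. This is $\lambda_b^j/j!$ times the volume of the corresponding ordered tuples. By the multivariate Mecke formula \cite[Thm.~4.4]{last}, for any disc $H$,
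\begin{equation}\label{eq:mecke}
\PP\{\Phi_b\cap H=\emptyset,\ \Phi_b\text{ has disjoint subsets }Y_i\in\mathcal F_i\text{ with }|Y_i|=j_i\}\le e^{-\lambda_b|H|}\prod_i\mu_{j_i}(\mathcal F_i).
\end{equation}
Valtr \cite{valtr} proved that $j$ independent uniform points in a parallelogram are in convex position with probability $\big(\binom{2j-2}{j-1}/j!\big)^2$, which is at most $16^j/(j!)^2$. Suppose that a fixed smooth injective map, with Jacobian at least $c$ in absolute value, sends each member of $\mathcal F$ to a set in convex position inside a fixed rectangle of area $A$. A change of variables then gives
\begin{equation}\label{eq:valtr}
\mu_j(\mathcal F)\le(CA)^j/(j!)^3 .
\end{equation}

Call a finite set \emph{$r$-exposed} if each of its points lies on the boundary of an open disc of radius $r$ that misses the set. A set of BSs that each serve a user at distance at least $r$ is $r$-exposed.

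\begin{lemma}\label{lem:exposed}
For $t\ge1$ and $r>0$, the family of $r$-exposed subsets of a given disc of radius $tr$ satisfies $\mu_j\le(Ct^6r^2/j^3)^j$.
\end{lemma}
\begin{IEEEproof}
Assign to each point $y$ a node $g$ of the grid $(r/2)\Z^2$ within $r/2$ of the center of its empty disc. At most $J=Ct^2$ nodes can occur. The points assigned to $g$ satisfy $r/2\le|y-g|\le3r/2$. On this annulus, the inversion $y\mapsto g+r^2(y-g)/|y-g|^2$ has Jacobian at least $(2/3)^4$ in absolute value, and its image lies in a square of side $4r$.

The inversion maps the complement of an open disc containing $g$ into a closed disc, boundary to boundary. So each image point lies on the boundary of a closed disc that contains all the others, and the images are in convex position. Summing \eqref{eq:valtr} over the sizes of the groups gives
\[
\mu_j\le(Cr^2)^j\sum_{j_1+\dots+j_J=j}\ \prod_i(j_i!)^{-3}\le(Cr^2)^j\big(J^j/j!\big)^3 .
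\]
Finally use $j!\ge(j/e)^j$.
\end{IEEEproof}

Lemma~\ref{lem:exposed} will account for the leading term $-2k\ln k$. The second term needs a finer estimate. Say that a BS $y$ is \emph{level} with a user $x$ if $|x-y|\le(1+\varepsilon)r_x$. A \emph{class of scale $r$} is a non-empty set of users in $\Lambda$ with distinct serving BSs, link lengths in $[r,2r)$, and diameter at most $r/10$. Here $r$ is a power of two in $[k^{1/3},k]$. The more the users of a class are spread out, the less room there is for BSs level with them.

\begin{lemma}\label{lem:template}
There is a deterministic list of at most $k^C$ \emph{templates}. Each consists of a scale $r$, numbers $\varepsilon\le w\le s\le1$, a rectangle $X$ with sides at least $1$, and a family $\mathcal Y$ of finite sets, such that for all $j$
\begin{equation}\label{eq:template}
|X|\le Cswr^2,\qquad\mu_j(\mathcal Y)\le\frac{(C\varepsilon Ur^2)^j}{(j!)^3},\qquad U:=\min\Big\{\sqrt{\frac\varepsilon s},\frac\varepsilon w\Big\}.
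\end{equation}
For every class $V$ of scale $r$, there are three \emph{reference users} in $V$, not necessarily distinct, and two templates of scale $r$ with the following properties. Both rectangles contain $V$. The serving BSs of $V$ that are level with all three reference users can be split into two sets, one in each family.
\end{lemma}
\begin{IEEEproof}
Measure lengths in units of $r$. The original integer lattice then has mesh $1/r\le\varepsilon$.

\emph{Step 1: the users.} Let $x_0,x_1\in V$ be at maximum distance $s'$, and let $x_2\in V$ be at maximum distance $w'$ from a line through them. These are the reference users. Choose axes in which $x_1-x_0=(s',0)$ and $x_2-x_0=(p,\pm w')$, where $|p|\le s'$. Let $s$ and $w$ be the least numbers of the form $2^i\varepsilon$, with integer $i\ge0$, that are at least $s'$ and $w'$ respectively. Then $\varepsilon\le w\le s\le1/5$.

Let $o$ be a lattice point within $\varepsilon$ of $x_0$. Let $X$ be the rectangle with center $o$ and half-sides $3s$ and $3w$, directed along the first axis after rounding its angle to a multiple of $\varepsilon$. Then $V\subset X$.

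\emph{Step 2: the directions of the BSs.} Write $y=o+\sigma u(\psi)$ with $u(\psi)=(\cos\psi,\sin\psi)$. Suppose that $y$ is level with the reference users. Then $|y-x_i|^2=r_{x_i}^2+O(\varepsilon)$ for $i=0,1,2$. In particular $\sigma=r_{x_0}+O(\varepsilon)$ and $y-x_0=r_{x_0}u(\psi)+O(\varepsilon)$. The identity
\[
|y-x_i|^2-|y-x_0|^2=|x_i-x_0|^2-2(y-x_0)\cdot(x_i-x_0)
\]
now confines $u(\psi)\cdot(x_i-x_0)$ to an interval of length $C\varepsilon$ that does not depend on $y$. For $i=1$ this confines $s'\cos\psi$, and hence $p\cos\psi$. For $i=2$ it then confines $w'\sin\psi$. So $\cos\psi$ and $\sin\psi$ lie in intervals of lengths $C\varepsilon/s$ and $C\varepsilon/w$. (If $s'\le\varepsilon$ or $w'\le\varepsilon$, the corresponding statement is trivial.)

Split the BSs according to the sign of $\sin\psi$. On a half circle, $|\cos\psi-\cos\psi'|\ge2(\psi-\psi')^2/\pi^2$, so two angles in the same part differ by at most $C\sqrt{\varepsilon/s}$. They also differ by at most $C|u(\psi)-u(\psi')|\le C\varepsilon/w$. Each part therefore lies in a polar box
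\[
\psi_*\le\psi\le\psi_*+\min\{CU,4\},\qquad\sigma_*\le\sigma\le\sigma_*+C\varepsilon,\qquad 1/2\le\sigma_*\le2 .
\]
From now on measure angles from a fixed direction. Since $U\ge\varepsilon$, we may take $\psi_*$ and $\sigma_*$ to be multiples of $\varepsilon$.

\emph{Step 3: convexity.} For $x\in V$ put $v=x-o$. Then $|v|\le2s\le2/5$, while $r_x\ge1$. The open disc of radius $r_x$ around $x$ is thus the set $\{\sigma<g_x(\psi)\}$, where
\[
g_x(\psi)=v\cdot u(\psi)+\sqrt{r_x^2-(v\cdot u'(\psi))^2},\qquad|g_x''|\le C_0s
\]
for an absolute constant $C_0>0$. Every BS satisfies $\sigma\ge g_x(\psi)$, with equality for $y(x)$. So the serving BSs of $V$ lie on the graph of $\max_{x\in V}g_x$. Adding $C_0s(\psi-\psi_*)^2$ makes each $g_x$, and hence their maximum, strictly convex. Therefore the map
\[
y\mapsto\big(\psi,\ \sigma+C_0s(\psi-\psi_*)^2\big)
\]
sends each part to a set in convex position. On the polar box the map is injective, with Jacobian $1/\sigma\ge1/3$ in absolute value. Since $sU^2\le\varepsilon$, the image of the box lies in a rectangle with sides $CU$ and $C\varepsilon$.

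Let $\mathcal Y$ consist of the finite subsets of the box whose images are in convex position. Restoring the unit of length and applying \eqref{eq:valtr} gives \eqref{eq:template}. A template is determined by $r,s,w,o,\psi_*,\sigma_*$ and the direction of $X$, for which there are at most $k^C$ choices.
\end{IEEEproof}

\section{Performance Evaluation}\label{sec:perf}
\subsection{Instability of Queues}
\begin{lemma}\label{lem:jam}
Every user $x$ of a jam satisfies $\liminf_{t\to\infty}Q_x(t)/t>0$ almost surely.
\end{lemma}
\begin{IEEEproof}
Let $K$ be the set of BSs of the jam. For each of its users $x$, let $A_x(t)$ indicate an arrival in slot $t$. Let $G_x(t)$ indicate that the SIR of $x$, computed with the interferers $K\setminus\{y(x)\}$, exceeds $\theta$. The variables $A_x(t)-G_x(t)$ are independent over $x$ and i.i.d.\ over $t$. Their means are positive, because $\E G_x(t)<(1+\theta)^{-k}\le\xi_x$.

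Call $\tau$ a ladder time if $\sum_{t=\tau}^{t'}(A_x(t)-G_x(t))\ge1$ for all $t'\ge\tau$ and all users of the jam. The partial sums are almost surely bounded below, and any finite run of slots in which all increments equal $1$ has positive probability. So a given time is a ladder time with positive probability. By ergodicity, a ladder time $\tau$ exists almost surely.

Every user of the jam has an arrival in slot $\tau$. While all their queues are non-empty, all of $K$ is busy, and a delivery to $x$ requires $G_x(t)=1$. By induction, $Q_x(t'+1)\ge\sum_{t=\tau}^{t'}(A_x(t)-G_x(t))\ge1$ for all $t'\ge\tau$. The law of large numbers finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For every user process, as $\xi\to0$,
\[
\ln\Pus\ge-2k\ln k-2k\ln\ln k-O(k).
\]
For a cluster process and any fixed $\nu\ge1$ with $\PP\{M=\nu\}>0$,
\[
\ln\Pus\ge-2k\ln k-\gamma_\nu k\ln\ln k-O(k).
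\]
\end{theorem}
\begin{IEEEproof}
The mean number of unstable users in $B(0,2R)$ is $4\pi R^2\lambda_u\Pus$. Lemmas~\ref{lem:match} and~\ref{lem:jam} therefore give
\[
\Pus\ge e^{-Ck}\,p_{\rm fan}\,(\eta b\omega)^m\,m^{-2m}.
\]
By Lemma~\ref{lem:fan}, $p_{\rm fan}(\eta b\omega)^m\ge e^{-Ck}\eta^{\gamma m}$, with $\gamma=2$ for the knot, $\gamma=3/2+1/(2\nu)$ for the beam, and $\gamma=1+2/\nu$ for the ring. Since $m=k+O(k/\ell)$, we have $m\ln m=k\ell+O(k)$ and $m\ln(1/\eta)=k\ln\ell+O(k)$.
\end{IEEEproof}

\subsection{Stability of Queues}
We now show that no other cause of instability is substantially more likely. This includes overloaded cells and congestion spreading in from far away. Call an event \emph{negligible} if its probability is $O(e^{-2k\ell-3k\ln\ell})$. Put
\[
R_+=\sqrt k\,\ell,\qquad T=\ell^{4/(\alpha-2)},\qquad D=TR_+,\qquad k_-=\lceil k-k/\ell\rceil .
\]

\begin{definition}
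A \emph{core} is a non-empty set $K\subset\Phi_b\cap B(0,2k^3)$, together with one user $x_y$ served by each $y\in K$, such that
\[
r_{x_y}\le R_+\quad\text{and}\quad I\big(x_y,K\cap B(x_y,D)\big)\ge k_-\qquad\text{for all }y\in K .
\]
\end{definition}

\begin{lemma}\label{lem:core}
For a light-tailed user process, the event that $[0,1]^2$ contains an unstable user but no core exists is negligible.
\end{lemma}
\begin{IEEEproof}
Outside a negligible event, the following four properties hold.
\begin{itemize}
\item[(a)] Every point of $\Lambda$ has a BS within distance $R_+$.
\item[(b)] For $x\in\Lambda$ and $t\ge R_+$, the disc $B(x,t)$ contains at most $Ct^2$ BSs.
\item[(c)] The marks of the users in $\Lambda$ sum to at most $k^{13}$.
\item[(d)] For some $\rho\in[k,2k^3]$, every user $x$ with $\big||x|-\rho\big|\le D$ has $I(x,\Phi_b\cap B(x,D))\le k/2$.
\end{itemize}
Indeed, apply Poisson tail bounds to discs with integer centers and radii $2^iR_+$, $i\ge-1$. They show that (a) or (b) fails with probability at most $k^Ce^{-ck\ell^2}$. Property (c) holds if each unit square meeting $\Lambda$ contains at most $k^2$ users, all with marks at most $k^2$. This fails with probability at most $k^Ce^{-ck^2}$.

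For (d), tile the plane with squares of side $\ell$. Call an integer $1\le i\le k^2$ good if every tile within $2D$ of the circle $|z|=ik$ contains between $1$ and $2\lambda_b\ell^2$ BSs. These events involve disjoint sets of tiles, so they are independent. Each has probability at least $1-k^Ce^{-c\ell^2}\ge1/2$. Thus a good $i$ exists except with probability $2^{-\lfloor k^2\rfloor}$. Take $\rho=ik$. A user $x$ as in (d) has $r_x\le2\ell$, and summing \eqref{eq:f} over the tiles gives $I(x,\Phi_b\cap B(x,D))\le C\ell^2$.

Now assume (a)--(d) and that there is no core. Let $S=\Phi_b\cap B(0,\rho)$. By (a) and the convexity of Voronoi cells, every user served by $S$ has link length at most $R_+$, and $S$ serves all users in $[0,1]^2$. By (b) and \eqref{eq:f}, every user $x$ served by $S$ satisfies
\begin{equation}\label{eq:far}
I(x,\Phi_b\setminus B(x,D))\le CR_+^\alpha D^{2-\alpha}=Ck/\ell^2 .
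\end{equation}
No subset of $S$ forms a core. So we can remove the BSs of $S$ one at a time, in an order $y_1,y_2,\dots$ such that every user $x$ of $y_i$ has
\begin{equation}\label{eq:peel}
I\big(x,\{y_i,y_{i+1},\dots\}\cap B(x,D)\big)<k_- .
\end{equation}

Consider a slot in which some BS of $S$ is busy. Let $y_i$ be the first busy one in this order, and let $x$ be the user it has chosen. If $|x|<\rho-D$, all busy BSs in $B(x,D)$ belong to $\{y_i,y_{i+1},\dots\}$, and \eqref{eq:peel} applies. Otherwise (d) applies. In both cases, by \eqref{eq:far}, the busy BSs of the whole network give $I\le k-k/(2\ell)$. The transmission thus succeeds with conditional probability at least $\xi(1+\theta)^{k/(2\ell)}\ge2k^{13}\xi$. By (c), the total arrival rate of $S$ is at most $k^{13}\xi$.

Hence the total backlog $Z(t)$ of $S$ has bounded increments, and conditional drift at most $-k^{13}\xi$ whenever $Z(t)>0$. As in \cite{hajek}, Taylor's formula gives $\zeta>0$, $q<1$ and $q'<\infty$, depending on $\xi$ and the configuration, such that $\E e^{\zeta Z(t+1)}\le q\,\E e^{\zeta Z(t)}+q'$. So $\sup_t\E e^{\zeta Z(t)}<\infty$, and all users of $S$ are stable.
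\end{IEEEproof}

\begin{lemma}\label{lem:size}
There are constants $\beta$ and $C_1$ such that, outside a negligible event, every core $K$ has the following properties.

(i) All its link lengths $r_{x_y}$ are at least $R_-:=\sqrt k\,\ell^{-\beta}$.

(ii) Every disc of radius $3D$ contains at most $k(1+C_1\ln\ell/\ell)$ points of $K$.
\end{lemma}
\begin{IEEEproof}
(i) Let $x$ be the user of the core with the shortest link, and let $r$ be the power of two with $r\le r_x<2r$. Then $K$ is $r$-exposed. We claim that some disc of radius $Tr$ contains $j=\lceil k-2k/\ell\rceil$ points of $K$. If not, every square of side $r$ contains fewer than $k$ points of $K$. Separating the points inside and outside $B(x,Tr)$ then gives
\[
I(x,K)\le j+CkT^{2-\alpha}=j+Ck/\ell^4<k_-,
\]
a contradiction. After doubling its radius, we may center the disc at one of the at most $Ck^8/r^2$ points of $r\Z^2\cap\Lambda$. By Lemma~\ref{lem:exposed}, the probability that (i) fails is at most
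\[
\sum_{r<R_-}\frac{Ck^8}{r^2}\Big(\frac{CT^6r^2}{k^3}\Big)^j\le Ck^8\big(CT^6\ell^{-2\beta}\big)^jk^{-2j},
\]
where $r$ runs over all integer powers of two. Since $k^{-2j}\le e^{-2k\ell+4k}$, this is negligible for large $\beta$.

(ii) Given (i), the set $K$ is $R_-$-exposed. Apply Lemma~\ref{lem:exposed} to the discs of radius $4D$ centered in $\Z^2\cap\Lambda$, with $j=\lceil k(1+C_1\ln\ell/\ell)\rceil\le2k$. Since $4D/R_-\le\ell^C$, the probability of failure is at most
\[
Ck^8(\ell^C/k^2)^j\le Ck^8\exp(-2k\ell-2C_1k\ln\ell+2Ck\ln\ell).
\]
Here $C$ does not depend on $C_1$, so the bound is negligible for large $C_1$.
\end{IEEEproof}

\subsection{Unstable Probability}
By Lemma~\ref{lem:size}, a core has locally almost no BSs to spare. Nearly all of them must then be level with each user, which brings Lemma~\ref{lem:template} into play.

\begin{theorem}\label{thm:upper}
For every light-tailed user process, as $\xi\to0$,
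\[
\ln\Pus\le-2k\ln k-\gamma\,k\ln\ln k+O(k\ln\ln\ln k)
\]
with $\gamma=1$. For a cluster process, the same bound holds with $\gamma=\gamma_n$.
\end{theorem}
\begin{IEEEproof}
With $\kappa$ as in Lemma~\ref{lem:crowd}, it suffices to prove the bound for $\gamma=\min\{(3+\kappa)/2,\,1+2\kappa\}$. Let $N$ be the number of users in $[0,1]^2$. Then
\[
\lambda_u\Pus\le k^2\,\PP\{[0,1]^2\text{ contains an unstable user}\}+\E[N\mathbf 1_{N>k^2}],
\]
and the last term is at most $Ce^{-ck^2}$. By Lemmas~\ref{lem:core} and~\ref{lem:size}, it remains to bound the probability that there is a core $K$ with properties (i) and (ii).

\emph{Step 1: almost all BSs are level.} Fix a user $x$ of the core. Each term of $I$ is at most $1$, so we can choose $K_0\subset K\cap B(x,D)$ with $|K_0|=k_-$. Put $K_1=K\cap B(x,3D)$. For $y\in K_0$ we have $B(x_y,D)\subset B(x,3D)$, and therefore
\[
\sum_{z\in K_1}\Big(1-f\Big(\frac{|x_y-z|}{r_{x_y}}\Big)\Big)\le|K_1|-k_-\le\frac{Ck\ln\ell}{\ell}.
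\]
All terms are non-negative. By \eqref{eq:f}, a BS that is not level with $x_y$ contributes at least $c\varepsilon$. Hence all but $Ck/(\ln\ell)^2$ points of $K_0$ are level with $x_y$.

\emph{Step 2: reduction to templates.} In particular, any two of the users $x_y$, $y\in K_0$, have a common level BS. If both have link length in $[r,2r)$, they are within $5r$ of each other. Only $O(\ln\ell)$ powers of two lie in $[R_-/2,R_+]$, so these users can be partitioned into $O(\ln\ell)$ classes. Apply Lemma~\ref{lem:template} to each class, and set aside the BSs that are not level with all reference users of their class. This produces the following structure.
\begin{itemize}
\item There are $J\le C\ln\ell$ templates, indexed by $i=1,\dots,J$, with disjoint sets of $j_i$ BSs belonging to $\mathcal Y_i$ and disjoint sets of $j_i$ users in $X_i$.
\item There are $j_0\le Ck/\ln\ell$ further BSs, where $j_0+\dots+j_J=k_-$. They form an $R_-$-exposed subset of a disc of radius $2D$ centered in $\Z^2\cap\Lambda$.
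\item If $r_*$ is the largest scale among the templates, some disc of radius $r_*/2$ centered in $\Z^2\cap\Lambda$ contains no BS. This holds because some user has link length at least $r_*$.
\end{itemize}
The templates, the integers $j_i$ and the two centers can be chosen in $k^{O(\ln\ell)}\le e^k$ ways. Fix one choice. The users and the BSs are independent, so \eqref{eq:mecke}, \eqref{eq:template} and Lemmas~\ref{lem:crowd} and~\ref{lem:exposed} bound the probability of the structure by
\begin{equation}\label{eq:master}
e^{Ck-cr_*^2}\Big(\frac{\ell^Ck}{j_0^3}\Big)^{j_0}\prod_{i=1}^J\frac1{(j_i!)^3}\Big[\varepsilon U_ir_i^2\Big(\frac{Js_iw_ir_i^2}{k}\Big)^{\kappa}\Big]^{j_i}.
\end{equation}
Factors with exponent zero are read as $1$.

\emph{Step 3: the trade-off.} Every template satisfies
\begin{equation}\label{eq:trade}
\varepsilon U(sw)^\kappa\le\varepsilon^\gamma .
\end{equation}
Indeed, the definition of $U$ gives $U\le1$, $w\le\varepsilon/U$ and $s\le\min\{1,\varepsilon/U^2\}$. If $U\le\sqrt\varepsilon$, the left side of \eqref{eq:trade} is at most $\varepsilon^{1+\kappa}U^{1-\kappa}\le\varepsilon^{(3+\kappa)/2}$. If $\sqrt\varepsilon\le U\le1$, it is at most $\varepsilon^{1+2\kappa}U^{1-3\kappa}$. This expression is monotone in $U$, with end values $\varepsilon^{(3+\kappa)/2}$ and $\varepsilon^{1+2\kappa}$.

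\emph{Step 4: evaluation.} Put $k'=k_--j_0\in[k/2,k]$. We use the following bounds in \eqref{eq:master}:
\begin{align*}
(\ell^Ck/j_0^3)^{j_0}&=\ell^{Cj_0}(k/j_0)^{3j_0}k^{-2j_0}\le e^{Ck}k^{-2j_0},\\
\textstyle\prod_{i\ge1}(j_i!)^{-3}&\le(J^{k'}/k'!)^3\le(CJ/k)^{3k'},\\
\textstyle e^{-cr_*^2}\prod_{i\ge1}\big[r_i^2(r_i^2/k)^\kappa\big]^{j_i}&\le k^{k'}\max\{1,r_*^2/k\}^{2k}e^{-cr_*^2}\le e^{Ck}k^{k'}.
\end{align*}
Together with \eqref{eq:trade}, they show that \eqref{eq:master} is at most $e^{Ck}J^{4k}k^{-2k_-}\varepsilon^{\gamma k'}$. Finally, $k_-\ln k\ge k\ell-k$, $\ln J=O(\ln\ln\ell)$, and
\[
k'\ln(1/\varepsilon)=\big(k-O(k/\ln\ell)\big)(\ln\ell-3\ln\ln\ell)=k\ln\ell-O(k\ln\ln\ell).
\]
Summing over the at most $e^k$ choices proves the theorem.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For a cluster process with maximum cluster size $n\in\{1,2,\dots,\infty\}$, as $\xi\to0$,
\[
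\ln\Pus=-2k\ln k-(\gamma_n+o(1))\,k\ln\ln k,
\]
where $\gamma_n$ is given by \eqref{eq:gamma}. For finite $n$, the total error is $O(k\ln\ln\ln k)$.
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper}. For finite $n$, use Theorem~\ref{thm:lower} with $\nu=n$. For $n=\infty$, use it with arbitrarily large $\nu$ in the support of $M$, and note that $\gamma_\nu\to1$.
\end{IEEEproof}

\begin{rem}
The lower bounds count queues that grow linearly. The upper bounds count every queue that lacks a uniformly bounded exponential moment. So the theorems hold for any definition of stability between these two.
\end{rem}

\section{Comparison of Traffic Models}\label{sec:comp}
\subsection{Uniform and Clustered Users}
Table~\ref{tab:gamma} lists the coefficients and the shapes that attain them. They do not depend on $\alpha$, the intensities, the cluster radius, the law of the marks or the scheduler.

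\begin{table}[ht]
\centering
\caption{Second-Order Coefficient by Maximum Cluster Size}\label{tab:gamma}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & $1$ (PPP) & $2$ & $3$ & $4\le n<\infty$ & $\infty$ (includes the PCP of \cite{wang})\\ \hline
$\gamma_n$ & $2$ & $7/4$ & $5/3$ & $1+2/n$ & $1$\\ \hline
Shape & knot, beam & beam & beam, ring & ring & ring\\ \hline
\end{tabular}
\end{table}

By Theorem~\ref{thm:main}, the unstable probability of a cluster process, divided by that of a PPP, is
\[
(\ln k)^{(2-\gamma_n+o(1))k}.
\]
Since $1/\xi=(1+\theta)^k$, this ratio outgrows every power of $1/\xi$ as soon as $n\ge2$. The reason is that clusters make it cheaper to gather $k$ users in a small region, and this leaves more room for their BSs. In the other direction, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that no user process, including a randomly shifted lattice, improves on the PPP by more than a factor $(\ln k)^{o(k)}$.

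\subsection{Role of the Variance}
For a cluster process, the number of users in a bounded region $S$ has variance
\[
\lambda_u|S|+\lambda_u\frac{\E[M(M-1)]}{\E M}\int\Big(\frac{|S\cap B(z,r_c)|}{\pi r_c^2}\Big)^2dz .
\]
Fix $\lambda_u$ and $r_c$. If $M$ is Poisson with small mean, the variance is arbitrarily close to that of the PPP, yet the coefficient takes its worst value $1$. If $M$ equals a large constant $n$, the variance is arbitrarily larger, yet $\Pus$ is smaller than for Poisson $M$ by the factor $(\ln k)^{(2/n+o(1))k}$. Thus larger fluctuations can go with a smaller unstable probability, as observed in \cite{wang}, also when the queues are coupled. In light traffic this happens between two cluster processes, but never in favor of a cluster process with $n\ge2$ against the PPP.

\subsection{Decoupled Estimates}
The unstable probability in \cite[Thm.~2]{wang} has the form $\PP\{N\xi_x\ge c\}$, where $N$ is the number of users in a cell of given area. This event requires $N$ or $W_x$ to be at least $\sqrt{c/\xi}$, so its probability is at most $Ce^{-c/\sqrt\xi}$. That is doubly exponentially small in $k$, and far below the lower bound of Theorem~\ref{thm:lower}.

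In the dominant system all BSs always transmit. A heavy user is then unstable if it has no BS within distance $\sqrt k$ and more than $1+k/f(2)$ BSs within $2\sqrt k$. This has probability at least $e^{-Ck}$. So the dominant system cannot give an upper bound better than a power of $\xi$, whereas Theorem~\ref{thm:upper} gives a bound below every such power.

\section{Conclusion}\label{sec:concl}
We determined the first two terms of the logarithm of the unstable probability of a Poisson downlink with coupled queues, for uniform and clustered users in light traffic. The first term is the same for all light-tailed user processes. For cluster processes the second depends only on the maximum cluster size. To this order, the PPP is the best of all stationary user processes independent of the BSs, and the PCP of \cite{wang} is the worst of the light-tailed ones.

These results are asymptotic, and their error terms decay very slowly. They make no prediction at the moderate and heavy loads plotted in \cite{wang}. The lower bound also relies on nearest-BS association and on schedulers that neither idle nor observe the current fading. A design that aims to beat it must change one of the assumptions of the model, since redistributing the users independently of the BSs cannot do so.

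\end{document}
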